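# Does Width Provably Fill the Holes of the Neural Network Loss Landscape?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide two-layer ReLU networks have nearly connected sub-level sets, and their loss is often called nearly convex for this reason. Convexity asks for more: loops, spheres and all other cycles of low-loss networks should be fillable at low loss. We determine how far this is true. For a network of width $m$ with a smooth convex loss and a norm penalty, every family of dimension at most $r=m-s$ can be contracted to a point while the loss level rises by
$$O\big(\min\{1,\ \log(em/s)/s\}\big),$$
whatever the input dimension and the number of samples. We give a matching worst-case lower bound for every $r<m$. Thus the holes of dimension up to $r$ become uniformly shallow exactly when $(m-r)/\log m\to\infty$. On one fixed distribution with eleven points, a hole of dimension $m-2$ keeps a constant depth at every width. The upper bound extends the technique of merging nearby neurons from a single path to a whole family of networks.

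## 1 Introduction

The loss of a neural network is not convex, yet independently trained solutions are usually joined by paths of low loss [Garipov et al., 2018; Draxler et al., 2018]. Freeman and Bruna [2017] proved a result of this kind for two-layer ReLU networks. Wang et al. [2020] carried it to deep networks with a skip connection and bounded the depth of bad local minima by $O(m^{(\eta-1)/n})$, where $m$ is the width, $n$ is the input dimension and $\eta<1$. Their path has three parts. Nearly parallel neurons are merged until some outer weights vanish. These silent neurons are turned to good directions at no cost. Convexity in the last layer then finishes the path.

Connectedness is only the lowest level of the topology of a landscape. Experiments have found low-loss manifolds of higher dimension [Fort and Jastrzebski, 2019; Benton et al., 2021]. Barannikov et al. [2020] proposed to measure non-convexity by the persistence barcodes of the loss in all degrees, and observed that the barcodes of minima move down in larger networks. To our knowledge, the following questions have remained open:

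1. Does over-parameterization fill the higher-dimensional holes of the sub-level sets, and at what rate?

2. Does it fill all of them, so that a wide network has the topology of a convex problem up to a small error?

The known paths do not answer these questions. They begin by choosing which neurons to merge, and this choice jumps as the network varies. To fill a hole, we must merge continuously over a family of networks. We show that this can be done, and that each dimension of the family uses up one neuron.

Let $\Delta_r$ be the smallest rise of the loss level that allows every family of dimension at most $r$ to be contracted to a point. Our results are as follows.

**Theorem 1 (informal).** *Consider two-layer ReLU networks of width $m\ge2$ with a smooth convex loss and a norm penalty. Let $0\le r<m$ and $s=m-r$. With the smoothness constant and the norm bound fixed, the worst case over all problems is*
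$$\Delta_r\asymp\min\Big\{1,\ \frac{\log(em/s)}{s}\Big\}.$$
*In input dimension $n$ we also have $\Delta_r=O(s^{-1-2/n}\log(em/s))$. With $N$ samples, $\Delta_r=0$ whenever $s\ge N+5$. For one fixed problem, $\Delta_{m-2}$ is bounded away from zero at every width.*

So holes of dimension up to $0.99m$ have depth $O(1/m)$, while holes of dimension about $m-\log m$ can have constant depth. The first question has a positive answer with a sharp rate, and the second has a negative answer.

## 2 Related Work

The closest works are [Freeman and Bruna, 2017] and [Wang et al., 2020]. The scheme of merging, turning and interpolating is theirs. Baturin [2026] derives barrier bounds for shallow ReLU networks from approximation rates. For a finite sample, spurious valleys disappear and sub-level sets become connected at a width comparable to the sample size [Venturi et al., 2019; Nguyen, 2021]. The connectedness of the set of global minima is studied in [Şimşek et al., 2021; Kim et al., 2025; Zhang et al., 2026]. Paths between dropout-stable solutions are built in [Kuditipudi et al., 2019; Shevchenko and Mondelli, 2020]. All these connectivity results concern the case $r=0$.

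In higher degrees, Bucarelli et al. [2024] bound the sum of the Betti numbers of sub-level sets for Pfaffian activations. Their bounds grow with the network and do not measure how long a hole survives.

Our proofs use several other known ideas. The role of silent neurons in global optimality appears in [Haeffele and Vidal, 2017]. Concave penalties that produce sparse networks are studied in [Pieper and Petrosyan, 2022]. Clustering neurons to improve an $l^{-1/2}$ approximation rate goes back to Makovoz [1996]. Walks along Hessian directions orthogonal to the gradient are used in spin glasses and in discrepancy theory [Subag, 2021; Pesenti and Vladu, 2023]. We run such a walk continuously over a family. The lower bound uses a standard block construction of polytopes with few vertices and large inradius, the reflection of a polytope as in [Davis and Januszkiewicz, 1991], and the Pontryagin–Thom collapse.

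## 3 Preliminaries: Sub-level Sets and the Depth of Holes

Let $\sigma(z)=\max(z,0)$ and let $\|\cdot\|$ be a norm on $\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm. For $\xi=(a,W)\in\mathbb R^m\times\mathbb R^{m\times n}$, where $W$ has rows $w_i$, put
$$f_\xi(x)=\sum_{i=1}^m a_i\sigma(w_i\cdot x),\qquad R(\xi)=\sum_{i=1}^m|a_i|\,\|w_i\|.$$
The objective and its sub-level sets are
$$F(\xi)=\mathcal L(f_\xi)+\kappa R(\xi),\qquad \Omega(\lambda)=\{\xi:F(\xi)\le\lambda\},$$
where $\mathcal L(f)=\mathbb E\,L(f(x),y)$ and $\kappa\ge0$. The Euclidean norm gives the two-layer part of the penalty in [Wang et al., 2020]. The $\ell_1$ norm gives the path norm.

We call $p_i=|a_i|\|w_i\|$ the *mass* of neuron $i$, and we call the neuron *silent* if $a_i=0$. A *unit neuron* is a function $\pm\sigma(w\cdot x)$ with $\|w\|=1$. When all masses are positive, $f_\xi=\sum_ip_i\phi_i$ with unit neurons $\phi_i$.

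A *family of dimension at most $r$* is a continuous map from a finite simplicial complex of dimension at most $r$ to the parameter space.

**Definition.** The *depth* $\Delta_r$ is the infimum of all $\epsilon\ge0$ such that, for every $\lambda$, every family of dimension at most $r$ in $\Omega(\lambda)$ is homotopic to a constant inside $\Omega(\lambda+\epsilon)$.

The depth is nondecreasing in $r$, and $\Delta_0$ is the usual energy gap. Every reduced singular cycle of degree at most $r$ is carried by such a family, so $\Delta_r$ bounds the length of all persistence bars of reduced homology in these degrees. If $\Delta_r=0$, then by compactness every nonempty set $\{F<\lambda\}$ is $r$-connected. A convex function has $\Delta_r=0$ for all $r$.

## 4 Warm up: The Case of Common Silent Neurons

If the same neurons are silent throughout the family, the argument for paths applies without change.

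**Theorem 2.** *Let $L$ be convex in its first argument. Suppose that $a_1=\dots=a_l=0$ on a whole family in $\Omega(\lambda)$, where $l\ge0$. Let $(a^*,W^*)$ be a network of width $l$ with objective $F^*$. Then the family is homotopic to a constant in $\Omega(\max\{\lambda,F^*\})$.*

*Proof.* Move $w_1,\dots,w_l$ linearly to the rows of $W^*$. This leaves $F$ unchanged. Next move $a$ linearly to $(a^*,0)$, and use that $F$ is convex in $a$. Finally move the remaining rows of $W$ to zero. ∎

With $l=0$, this shows that there are no holes at levels $\lambda\ge F(0)$.

**Remark 4.1.** Merging cannot be continuous over arbitrarily large families. Suppose that the masses range over a full simplex. A continuous rule that preserves the total mass, silences some neuron and never wakes a silent one would map the simplex to its boundary and each face into itself. Its restriction to the boundary would be both null-homotopic and homotopic to the identity, which is impossible. So some bound on the dimension, near $m$, is needed.

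## 5 Main Results

### 5.1 Assumptions and Preliminary Lemmas

**Assumption 1.** We have $\mathbb E(w\cdot x)^2\le\|w\|^2$ for all $w$. The function $L(\cdot,y)$ is nonnegative and convex, and its derivative is $\beta$-Lipschitz, where $\beta>0$. Also $\mathbb EL(0,y)<\infty$.

**Assumption 2.** There is $B>0$ such that $R(\xi)\le B$ whenever $F(\xi)<F(0)$.

Assumption 1 covers the square and logistic losses. It implies that $\mathcal L$ is convex on $L^2$ with a $\beta$-Lipschitz gradient, and that
$$\|\sigma(w\cdot x)-\sigma(w'\cdot x)\|_{L^2}\le\|w-w'\|.\tag{1}$$
If $\kappa>0$, Assumption 2 holds with any positive $B\ge F(0)/\kappa$.

Merging two nearby neurons gives one direction in which the masses can move at small cost. We need a large subspace of such directions. Call a pair $(k,\vartheta)$ with $\vartheta>0$ *admissible* if the following holds. For all unit neurons $\phi_1,\dots,\phi_m$ and all $\pi_i>0$ with $\sum_i\pi_i\le1$, there is a subspace of $\mathbb R^m$ of codimension at most $k$ on which
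$$\Big\|\sum_iv_i\phi_i\Big\|_{L^2}^2\le\vartheta\sum_i\frac{v_i^2}{\pi_i}.\tag{2}$$

**Lemma 3.** *For every integer $l\ge1$, the pair $(2l,\,9l^{-1-2/n})$ is admissible. If $x$ takes at most $N$ values, then $(N,\vartheta)$ is admissible for every $\vartheta>0$.*

*Proof.* Write $\phi_i=\varsigma_i\sigma(w_i\cdot x)$ with $\varsigma_i=\pm1$ and $\|w_i\|=1$. The unit ball is covered by at most $l$ balls of radius $\varrho=3l^{-1/n}$. This is trivial for $\varrho>1$, and otherwise follows from the volume bound $(1+2/\varrho)^n\le l$.

Assign each $w_i$ to a ball containing it, with center $\bar w_i$. Impose $\sum\varsigma_iv_i=0$ on each of these clusters. Then $\sum_iv_i\phi_i=\sum_iv_i\psi_i$, where
$$\psi_i=\varsigma_i\big(\sigma(w_i\cdot x)-\sigma(\bar w_i\cdot x)\big).$$
By (1), the Gram matrix of the functions $\sqrt{\pi_i}\psi_i$ has trace at most $\varrho^2$. So at most $l$ of its eigenvalues exceed $\varrho^2/l$. Require $(v_i/\sqrt{\pi_i})_i$ to be orthogonal to the corresponding eigenvectors. This gives (2) with at most $2l$ constraints.

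For the second claim, impose $\sum_iv_i\phi_i(x)=0$ at each value of $x$. ∎

The next lemma chooses a direction continuously. It is the only place where the dimension of the family enters the upper bound.

**Lemma 4.** *Let $T$ be a closed subset of a finite complex of dimension at most $q$, and let $V$ be a Euclidean space. Let $H(t)$, $t\in T$, be a continuous family of symmetric matrices on $V$, each negative definite on some subspace of dimension $q+3$. Let $g_1,g_2:T\to V$ be continuous and let $\nu>0$. Then there is a continuous unit vector field $v:T\to V$ with*
$$v^\top Hv\le0,\qquad|g_1\cdot v|\le\nu,\qquad|g_2\cdot v|\le\nu.$$

*Proof.* Let $h_0=\max_t\|H(t)\|_{op}$ and
$$M=H+h_0\nu^{-2}(g_1g_1^\top+g_2g_2^\top).$$
A unit vector with $v^\top Mv\le0$ has all three properties.

Each $M(t)$ has at least $q+1$ negative eigenvalues. By compactness, there is $c>0$ such that each has $q+1$ eigenvalues at most $-3c$. Embed the complex in a Euclidean space, and approximate $M$ within $c$ in operator norm by a symmetric polynomial matrix $\widetilde M$. Let $P(t)$ be the positive part of the matrix $-\widetilde M(t)-cI$.

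Taking the positive part is 1-Lipschitz in the Frobenius norm, so $P$ is Lipschitz in $t$. Each $P(t)$ has $q+1$ eigenvalues at least $c$. Every $v$ in its range satisfies $v^\top M(t)v\le0$.

It remains to find $z$ with $P(t)z\ne0$ for all $t$, and to put $v=Pz/|Pz|$. Draw $z$ uniformly from the unit ball of $V$, and take a $\delta$-net of $T$ with $O(\delta^{-q})$ points. If $P(t)z=0$ for some $t$, then $|P(t')z|=O(\delta)$ at some net point $t'$. For each $t'$ this has probability $O(\delta^{q+1})$. The probability of failure is therefore $O(\delta)$ for every $\delta$, so it is zero. ∎

Now fix $B>0$, an admissible pair $(k,\vartheta)$, and integers $l\ge1$ and $q$ with
$$0\le q\le m-l-k-3.\tag{3}$$
Put
$$\alpha=\frac Bm,\qquad\Lambda=\log\frac{6m}l,\qquad\varepsilon=7\beta B\vartheta,\qquad\rho(p)=\int_0^p\log\frac{u+6B/l}{u+\alpha}\,du.$$
The function $\rho$ is increasing and concave, and $0\le\rho(p)\le\Lambda p$. The function $-\rho''$ is positive and decreasing. For $0\le p\le B/l$ we have $p+2\alpha\le3B/l$, and hence
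$$c(p):=-\rho''(p+\alpha)=\frac1{p+2\alpha}-\frac1{p+\alpha+6B/l}\ge\frac1{2(p+2\alpha)}.\tag{4}$$

The penalty $\rho$ is used only in the proof. Its decrease pays for the loss caused by merging, so that we can merge many times without accumulating error.

**Lemma 5 (merging in a family).** *Under Assumption 1, fix $h\in L^2$ and put*
$$\Phi(\xi)=\mathcal L(f_\xi+h)+\varepsilon\sum_i\rho(p_i).$$
*Take a family of dimension at most $q$ on which $R\le B$, and let $\eta>0$. There is a homotopy of the family that keeps $R$ fixed, never raises $\Phi$ by more than $\eta$ above its initial value at any point, and ends with $\min_ip_i\le\eta$ at every point.*

*Proof.* We only rescale outer weights, so we regard the masses $p$ as the variables. Progress is measured by
$$G(p)=-\sum_i\log p_i\in[-m\log B,\ \infty].$$
It suffices to reach $G\ge G_*:=m\log(1/\eta)$ everywhere.

Let $T'$ be the closed set of points at which the current family has $G\le G_*+2$. On $T'$ all masses are at least $p_0=e^{-G_*-2}B^{1-m}$, so the unit neurons $\phi_i$ depend continuously on the point. On $V=\{v:\sum_iv_i=0\}$ define
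$$v^\top Hv=\beta\Big\|\sum_iv_i\phi_i\Big\|_{L^2}^2-\varepsilon\sum_ic(p_i)v_i^2.$$

At most $l-1$ masses exceed $B/l$. Require $v$ to vanish on these coordinates and to satisfy (2) with $\pi_i=(p_i+2\alpha)/(3B)$. This leaves a subspace of $V$ of dimension at least $m-l-k\ge q+3$. On it, (2) and (4) give
$$\beta\Big\|\sum_iv_i\phi_i\Big\|_{L^2}^2\le6\beta B\vartheta\sum_ic(p_i)v_i^2,$$
so $H$ is negative definite there. Apply Lemma 4 on $T'$, with $g_1,g_2$ the projections onto $V$ of $\nabla_p\Phi$ and $\nabla_pG$. We choose $\nu$ below.

Let $d_0=\min\{\alpha,p_0/2\}$. One step moves $p$ linearly to $p+dv$, where
$$d=d_0\min\{1,\ (G_*+2-G)_+\}.$$
Since $d$ is continuous and vanishes outside $T'$, this is a homotopy of the whole family. It keeps $R$ fixed, and the masses on $T'$ stay positive.

For $0\le\tau\le d$, no mass changes by more than $\alpha$. The smoothness of $\mathcal L$ and the monotonicity of $\rho''$ therefore give
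$$\Phi(p+\tau v)\le\Phi(p)+\tau\nu+\tfrac12\tau^2v^\top Hv\le\Phi(p)+d_0\nu.$$
The Hessian of $G$ is at least $B^{-2}I$, so
$$G(p+dv)\ge G(p)-d_0\nu+\frac{d^2}{2B^2}.$$

We have $d=d_0$ wherever $G\le G_*+1$. By induction, after $j$ steps,
$$G\ge\min\Big\{G_*+1,\ -m\log B+\frac{jd_0^2}{2B^2}\Big\}-jd_0\nu.$$
First choose $j\ge1$ so that the minimum equals $G_*+1$. Then choose $\nu$ so that $jd_0\nu\le\min\{1,\eta\}$. ∎

### 5.2 Main Theorem

We first show that a whole family can descend to the level of any reference network of bounded norm. The reference network may be much wider than $m$.

**Theorem 6.** *Suppose that Assumption 1 and (3) hold, with $(k,\vartheta)$ admissible. Put*
$$E=14\beta B^2\vartheta\log(6m/l).$$
*Let $\xi_0$ be a family of dimension at most $q$ on which $R\le B$. Let $f^*$ be a network of any finite width, with total mass at most $B$ and objective $F^*$. For every $\zeta>0$ there is a homotopy $\xi_\tau$, $0\le\tau\le1$, such that at every point $t$,*
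$$F(\xi_\tau(t))\le\max\{F(\xi_0(t)),F^*\}+E+\zeta,\qquad F(\xi_1(t))\le F^*+E+\zeta.$$

*Proof.* Write $f^*=\sum_{j=1}^Ja_j^*\sigma(w_j^*\cdot x)$, and fix small numbers $\delta,\eta\in(0,1)$. The homotopy consists of rounds, each of which mixes a fraction $\delta$ of $f^*$ into the network. A round has the following parts:

1. Shrink the network by the factor $1-\delta$, and place $\delta f^*$ in a *reserve*.

2. Merge until some neuron has mass at most $\eta$ at every point of the family.

3. Silence the light neurons, turn them, and transfer one neuron of the reserve into them.

Parts 2 and 3 are repeated $J$ times, after which the reserve is empty.

The reserve serves only for bookkeeping. It is a network $h$, the same at all points of the family, with total mass $R_h\le\delta B$. We maintain $R(\xi)+R_h\le B$ and follow the potential
$$\Psi=\mathcal L(f_\xi+h)+\kappa\big(R(\xi)+R_h\big)+\varepsilon\sum_i\rho(p_i)+\varepsilon\Lambda R_h.$$
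Let $L_0$ be a Lipschitz constant of $\mathcal L$ on the ball of radius $B$ in $L^2$. At all times,
$$F(\xi)\le\Psi+L_0\delta B.\tag{5}$$
Note that $E=2\varepsilon\Lambda B$ and $\varepsilon\sum_i\rho(p_i)\le E/2$. In particular, at the start $\Psi\le F(\xi_0(t))+E$.

*Step 1.* Let $\Psi_0$ and $F_0$ be the values at the start of the round. As $u$ goes from $0$ to $\delta$, replace $a$ by $(1-u)a$ and let $h=uf^*$. By convexity, the first two terms of $\Psi$ sum to at most $(1-u)F_0+uF^*$. The third term does not increase, and the fourth is at most $uE/2$. Since the third term was at most $E/2$,
$$\Psi\le(1-u)\Psi_0+u(F^*+E).\tag{6}$$

*Step 2.* Apply Lemma 5 with the current reserve $h$. The potential rises by at most $\eta$.

*Step 3.* Let $p_i$ be the masses at the end of Step 2, and let $\delta a_j^*\sigma(w_j^*\cdot x)$ be the next neuron of the reserve. For $b=1,2,3$ put
$$\chi_b(p)=\min\{1,(p/\eta-b)_+\},\qquad\mu_i=\frac{1-\chi_1(p_i)}{\sum_{i'}(1-\chi_1(p_{i'}))}.$$
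The denominator is at least one, so the $\mu_i$ are continuous on the family. Perform three linear homotopies in order, each for all $i$ at once:
$$a_i\to\chi_3(p_i)a_i,\qquad w_i\to\chi_2(p_i)w_i+(1-\chi_2(p_i))w_j^*,\qquad a_i\to a_i+\mu_i\delta a_j^*.$$

The first removes a total mass of at most $4m\eta$, so it raises $\Psi$ by at most $4m\eta L_0$. The second moves only neurons with $p_i<3\eta$. These are now silent, so $\Psi$ is unchanged.

The third affects only neurons with $p_i<2\eta$, which are silent and have $w_i=w_j^*$. It adds exactly the chosen neuron to the network, with exactly its mass. We remove that neuron from the reserve at the same speed. The first two terms of $\Psi$ stay constant. The sum of the last two does not exceed its value before the transfer, because $\rho(p)\le\Lambda p$.

We now choose the constants. Take $\delta$ with $L_0\delta B\le\zeta/3$. Take a number of rounds $n_0$ with $(1-\delta)^{n_0}\max_tF(\xi_0(t))\le\zeta/3$. Finally take $\eta$ with $n_0J\eta(1+4mL_0)\le\zeta/3$. By (6), at all times
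$$\Psi\le\max\{F(\xi_0(t)),F^*\}+E+\zeta/3,$$
and at the end $\Psi\le F^*+E+2\zeta/3$. Together with (5), this proves the theorem. ∎

**Theorem 7.** *Under Assumptions 1 and 2, for $0\le r<m$ and $s=m-r$,*
$$\Delta_r\le C\beta B^2\min\big\{1,\ s^{-1-2/n}\log(em/s)\big\},$$
*where $C$ is an absolute constant. If $x$ takes at most $N$ values and $s\ge N+5$, then $\Delta_r=0$ under Assumption 1 alone.*

*Proof.* We first show that $\Delta_r\le\beta B^2/2$. Suppose that $F(\xi)<F(0)$, and let $\varphi(\tau)=F(\tau a,W)$ for $\tau\ge0$. By Assumption 2, $\varphi$ has a minimizer $\tau_*$ in $(0,B/R(\xi)]$. Its derivative vanishes there and is $\beta R(\xi)^2$-Lipschitz. Hence $F(0)\le F(\xi)+\beta B^2/2$, and Theorem 2 with $l=0$ gives the claim. This also settles the cases $s\le6$.

Let $s\ge7$, and let $\xi_0:K\to\Omega(\lambda)$ be a family of dimension at most $r$. By Theorem 2 we may assume $\lambda<F(0)$, so $R\le B$ on the family. Extend $\xi_0$ to the cone over $K$ by scaling all parameters to zero. The cone has dimension at most $q=r+1$, and $R\le B$ on it.

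Let $f^*$ be any member of the original family, so that $F^*\le\lambda$. Apply Theorem 6 to the cone with
$$l=\lfloor(s-4)/3\rfloor\ge s/9,\qquad k=2l,\qquad\vartheta=9l^{-1-2/n}.$$
On $K$, the whole homotopy stays in $\Omega(\lambda+E+\zeta)$. At the final time the whole cone lies in this set, and the cone contracts the final family. Since $\zeta$ is arbitrary, $\Delta_r\le E$, which gives the stated bound.

For a finite sample, let $B$ be any positive bound for $R$ on the given family. Repeat the argument with $l=1$ and $k=N$, and let $\vartheta\to0$. ∎

**Remark 5.1.** The same bounds hold for the weight decay penalty $\frac12\sum_i(a_i^2+\|w_i\|^2)$. Rescale each neuron so that its mass stays fixed while $a_i^2-\|w_i\|^2$ goes linearly to zero. This is a continuous deformation that preserves $f_\xi$ and lowers the penalty to $R(\xi)$. Apply it to the family first, and then apply its final map to the contraction from Theorem 7.

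### 5.3 A Matching Lower Bound

In this section $L(z,y)=\frac12(z-y)^2$ and $\|\cdot\|$ is the $\ell_1$ norm. We design data for which good networks use only a prescribed list of neurons.

A *type* is a pair $(\varsigma,t)$ with $\varsigma=\pm1$, $t\in\mathbb R_{\ge0}^D$ and $|t|\le1$. We allow $D=0$. A list of $n$ types defines the affine *residual map*
$$A(u)=\Big(\sum_{\varsigma_j=1}u_j-1,\ \sum_{\varsigma_j=-1}u_j-1,\ \sum_j\varsigma_ju_jt_j\Big)\in\mathbb R^{D+2},\qquad u\in\mathbb R^n.$$

For a network on $\mathbb R^n$, write $W_i=|a_i|w_i$. Let $\overline W_i$ be an $\ell_1$-nearest point to $W_i$ in the union of $\{0\}$ and the rays $\mathbb R_{\ge0}e_j$ with $\varsigma_j=\operatorname{sign}a_i$. Put
$$o(\xi)=\sum_i\|W_i-\overline W_i\|_1,\qquad\bar u(\xi)=\sum_i\overline W_i.$$
Thus $o$ measures the distance to the prescribed neurons, and $\bar u$ records the mass of each type.

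**Lemma 8.** *Fix a list of types and $0<g\le1$. There are a finitely supported distribution and levels $\lambda_0$ and $\lambda_1=\lambda_0+3g^2/20$ such that, with $\kappa=3/10$, the following hold at every width.*

*(a) Assumptions 1 and 2 hold with $\beta=1$ and $B=5$.*

*(b) If $o(\xi)=0$ and $A(\bar u(\xi))=0$, then $\xi\in\Omega(\lambda_0)$.*

*(c) If $\xi\in\Omega(\lambda_1)$, then $o(\xi)\le4g^2$ and $|A(\bar u(\xi))|\le10g$.*

*Proof.* Let $c_\pm$ be the indicator vector of $\{j:\varsigma_j=\pm1\}$. Let $X_\pm$ have independent uniform signs on this set and zeros elsewhere. Put $x^\iota=(t_1(\iota),\dots,t_n(\iota))$ for $\iota\le D$. Let $Z=\sqrt D\,x^\iota$ with $\iota$ uniform, and let $Z=0$ if $D=0$. With $\gamma=g/2$, let $(x,y)$ be the equal mixture of
$$(\gamma X_+,\,1/\gamma),\quad(\gamma X_-,\,-1/\gamma),\quad(c_+,2),\quad(c_-,-2),\quad(Z,0).$$
Every coordinate of $x$ has second moment at most one, so Assumption 1 holds with $\beta=1$.

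Write $f=f_\xi$ and $\widetilde F=5F-\gamma^{-2}-3$. Expanding the squares and using homogeneity gives
$$\widetilde F=\mathcal N+\tfrac12|\mathcal T|^2+\tfrac12\gamma^2\big(\mathbb Ef(X_+)^2+\mathbb Ef(X_-)^2\big),\tag{7}$$
where
$$\mathcal N=\tfrac32R-\mathbb Ef(X_+)+\mathbb Ef(X_-)-f(c_+)+f(c_-),$$
$$\mathcal T=\big(f(c_+)-1,\ -f(c_-)-1,\ f(x^1),\dots,f(x^D)\big).$$
Let $\lambda_0$ and $\lambda_1$ be the levels at which $\widetilde F$ equals $g^2/4$ and $g^2$.

We claim that $\mathcal N\ge o/4$. By symmetry, $\mathbb E\sigma(W_i\cdot X_\pm)\le|W_i|/2$. So a neuron with sign $\varsigma$ contributes to $\mathcal N$ at least
$$\tfrac12\big(\|W_i\|_1-|W_i|\big)+\big(\|W_i\|_1-\sigma(W_i\cdot c_\varsigma)\big),$$
and both terms are nonnegative. Let $j$ maximize $|W_{ij}|$, and put $d=\|W_i\|_1-|W_{ij}|$. Since $|W_i|\le(\|W_i\|_1+|W_{ij}|)/2$, the first term is at least $d/4$.

If $W_{ij}>0$ and $\varsigma_j=\varsigma$, then $\|W_i-\overline W_i\|_1\le d$. Otherwise $\sigma(W_i\cdot c_\varsigma)\le d$, and the contribution is at least $d/4+|W_{ij}|\ge\|W_i\|_1/4$. This proves the claim in both cases.

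Replacing each $W_i$ by $\overline W_i$ turns $\mathcal T$ into $A(\bar u)$. It changes each of the first two entries, and the remaining block in Euclidean norm, by at most $o$. Hence $|\mathcal T-A(\bar u)|\le2o$. If $\widetilde F\le g^2$, then (7) gives $o\le4g^2$ and $|\mathcal T|\le\sqrt2g$, which proves (c).

In case (b) we have $\mathcal N=0$, $\mathcal T=0$ and $|f(X_\pm)|\le1$. So $\widetilde F\le\gamma^2=g^2/4$.

Finally, $\widetilde F(0)=1$. If $F(\xi)\le F(0)$, then $\mathcal N\le1$ and $|\mathcal T|\le\sqrt2$. Since $\mathbb Ef(X_+)-\mathbb Ef(X_-)\le R/2$, we get
$$R\le\mathcal N+f(c_+)-f(c_-)=\mathcal N+2+\mathcal T_1+\mathcal T_2\le5.$$
This proves (a). ∎

**Lemma 9.** *Suppose that the residual map of a list of $n_1$ types sends $\mathbb R_{\ge0}^{n_1}$ onto a set containing the ball of radius $2\varrho$ around $0$, where $0<\varrho\le1$. Then there is a problem on $\mathbb R^{2n_1}$, with $\beta=1$ and $B=5$, such that*
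$$\Delta_{m-D-2}\ge3\varrho^2/8000\qquad\text{for every }m\ge n_1.$$

*Proof.* Give type $j$ an identical twin $j+n_1$, and apply Lemma 8 to the doubled list with $g=\varrho/20$. Assign a type $j(i)\le n_1$ to each neuron $i$, using every type. Let $A'$ be the residual map on $\mathbb R^m$ of the list $j(1),\dots,j(m)$. Put $r=m-D-2$.

The map $A'$ is onto, so it sends the open positive orthant to an open convex set. The closure of this set contains the ball of radius $2\varrho$, so the set contains the closed ball of radius $\varrho$. Glue local affine right inverses of $A'$ by a partition of unity. This gives a continuous map $\psi$ on the latter ball with $A'(\psi(y))=y$. All coordinates of $\psi$ are at least $2\tau$, for some $\tau>0$.

*The cycle.* The polytope $Q=\{u\ge0:A'(u)=0\}$ contains the positive point $\psi(0)$, so it has dimension $r$. Let
$$K=\{z\in\mathbb R^m:(|z_1|,\dots,|z_m|)\in Q\}.$$
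Triangulate $K$ by reflecting a triangulation of $Q$. Each facet of $Q$ lies in a coordinate hyperplane, so the boundaries of the $2^m$ copies cancel in pairs. The sum $[K]$ of all $r$-simplices is therefore a reduced cycle modulo 2. Map $K$ to the parameter space by
$$a_i=\varsigma_{j(i)},\qquad w_i=(z_i)_+e_{j(i)}+(-z_i)_+e_{j(i)+n_1}.$$
By Lemma 8(b), this family lies in $\Omega(\lambda_0)$.

*A map that detects the cycle.* Define the continuous functions
$$u_i(\xi)=(\varsigma_{j(i)}a_i)_+\big(2w_{i,j(i)}-\|w_i\|_1\big)_+.$$
If $u_i>0$, then $\overline W_i=W_{i,j(i)}e_{j(i)}$ and $u_i=W_{i,j(i)}-\|W_i-\overline W_i\|_1$. The columns of the linear part of $A'$ have norm at most $\sqrt2$. By Lemma 8(c), every $\xi\in\Omega(\lambda_1)$ with all $u_i>0$ satisfies
$$|A'(u)|\le10g+4\sqrt2g^2<\varrho.\tag{8}$$

Where $|A'(u)|\le\varrho$, put $P(\xi)=u-\psi(A'(u))$. This vector lies in the $r$-dimensional kernel of the linear part of $A'$. Let
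$$O=\{\xi\in\Omega(\lambda_1):|A'(u)|<\varrho,\ |P(\xi)|<\tau\}.$$
Regard $S^r$ as the open $\tau$-ball of the kernel with a point at infinity added. Define $\Pi:\Omega(\lambda_1)\to S^r$ to be $P$ on $O$ and infinity elsewhere.

This map is continuous. At a boundary point of $O$ in $\Omega(\lambda_1)$ we have $|P|\le\tau$, so all $u_i$ are positive. Then (8) gives $|A'(u)|<\varrho$, which forces $|P|=\tau$.

On our family, $u_i=(z_i)_+$. Such a point lies in $O$ exactly when $z\in Q$ and $|z-\psi(0)|<\tau$, and then $P=z-\psi(0)$. Thus $\Pi$ maps one open $r$-ball of $K$ homeomorphically onto the complement of infinity, and maps the rest of $K$ to infinity. It sends $[K]$ to the nonzero class of $\widetilde H_r(S^r;\mathbb Z/2)$.

So the family is not null-homotopic in $\Omega(\lambda_1)$, and $\Delta_r\ge\lambda_1-\lambda_0=3\varrho^2/8000$. ∎

**Theorem 10.** *There is an absolute constant $c>0$ with the following properties.*

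*(i) For all $m\ge2$ and $0\le r<m$, with $s=m-r$, some problem satisfying Assumptions 1 and 2 with $\beta=1$ and $B=5$ has*
$$\Delta_r\ge c\min\{1,\ \log(em/s)/s\}.$$

*(ii) There is one such problem, supported on eleven points of $\mathbb R^4$, with $\Delta_{m-2}\ge c$ for every $m\ge2$.*

*Proof.* For (ii), take $D=0$ and one type of each sign. Then $A(u)=(u_1-1,u_2-1)$, and Lemma 9 applies with $\varrho=1/2$. For (i) we distinguish two cases.

*Case $s\le m/15$.* Put
$$b=\min\{s,\lfloor\log_5(m/(3s))\rfloor\}\ge1,\qquad k=\lceil s/b\rceil,\qquad D=bk.$$
Split $\mathbb R^D$ into $k$ blocks of dimension $b$. In each block take a $1/2$-net of the unit sphere with at most $5^b$ points. Its convex hull contains the ball of radius $1/2$ in that block. By the Cauchy–Schwarz inequality, the convex hull of the union of the nets contains the ball of radius $1/(2\sqrt k)$ in $\mathbb R^D$.

Write each net point as $v=v_+-v_-$, the difference of its positive and negative parts. Take the types $(1,v_+)$ and $(-1,v_-)$, and add $(1,0)$ and $(-1,0)$. There are at most $3k5^b\le m$ types.

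Let $(y_1,y_2,y)\in\mathbb R^{D+2}$ have norm at most $1/(4\sqrt k)$. Write $2y=\sum_v\theta_vv$ as a convex combination of net points. Give mass $\theta_v/2$ to both types of $v$, and masses $\frac12+y_1$ and $\frac12+y_2$ to the two added types. The residual is $(y_1,y_2,y)$.

So Lemma 9 applies with $\varrho=1/(8\sqrt k)$. We have $m-D-2\le r$ and $k\le2s/b$. Hence $\Delta_r$ is at least a constant times $b/s$, which has the required order.

*Case $s>m/15$.* It suffices to show $\Delta_0\ge c/m$. Let $M=m-1$, and regard $\mathbb R^D$ as the space of $M\times M$ arrays. The positive types are the $M$ row indicators and the $M$ column indicators, each divided by $\sqrt M$. There is one negative type, the constant array $M^{-3/2}$. Apply Lemma 8 with $g=1/(50\sqrt M)$.

Put mass one on the negative type and mass $1/M$ on each row. This gives a network of width $m$ in $\Omega(\lambda_0)$, and the columns give another. Suppose that a path joins them in $\Omega(\lambda_1)$. At some point of the path,
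$$\sum_i\ \sum_{j\text{ a row type}}|W_{ij}|=\frac12.$$

At that point, Lemma 8(c) shows that $\bar u$ has positive mass on the negative type, and total mass at least $1/4$ on the rows and on the columns. It has at most $m$ nonzero entries. So one of the two groups, say the rows, has at most $M/2$ nonzero masses. Denote the row masses by $p_1,\dots,p_M$.

Project the last block of $A(\bar u)$ orthogonally onto the arrays that are constant along rows and have sum zero. This gives
$$|A(\bar u)|^2\ge\sum_jp_j^2-\frac1M\Big(\sum_jp_j\Big)^2\ge\frac1M\Big(\sum_jp_j\Big)^2\ge\frac1{16M}.$$
But Lemma 8(c) gives $|A(\bar u)|^2\le1/(25M)$. So no such path exists, and $\Delta_0\ge3g^2/20$. ∎

### 5.4 Discussion

Theorems 7 and 10 prove Theorem 1. The lower bounds are witnessed by homology classes, so the same rate describes the longest persistence bar in degrees at most $r$.

Theorem 10(ii) rules out a strong reading of "nearly convex". Suppose that $F$ is uniformly within $\epsilon$ of a function whose nonempty sub-level sets are contractible, such as a function that is convex after a change of coordinates. Then each inclusion $\Omega(\lambda)\subset\Omega(\lambda+2\epsilon)$ factors through a contractible set, so $\Delta_r\le2\epsilon$ for all $r$. On our eleven points, this forces $\epsilon\ge c/2$ at every width.

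The upper bound holds for every norm on the inner weights, and it uses the smoothness of the loss. The lower bound uses the path norm and allows large labels. We have not determined the sharp rate when the norm is required to be Euclidean or the labels are uniformly bounded. Networks with more hidden layers are also not covered.

## 6 Conclusion

We extended neuron merging from paths to families of networks and used it to find the worst-case depth of the holes in a two-layer landscape. Up to dimension $m-s$, this depth has order $\min\{1,\log(em/s)/s\}$. Width therefore makes the landscape behave like a convex one in almost $m$ dimensions, while a hole of dimension $m-2$ can keep a constant depth however wide the network is.

## References

- S. Barannikov et al. Loss barcode: a topological measure of escapability in loss landscapes. arXiv:2012.15834, 2020.
- S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
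- G. Benton, W. Maddox, S. Lotfi and A. G. Wilson. Loss surface simplexes for mode connecting volumes and fast ensembling. ICML, 2021.
- M. S. Bucarelli, G. A. D'Inverno, M. Bianchini, F. Scarselli and F. Silvestri. A topological description of loss surfaces based on Betti numbers. *Neural Networks*, 2024.
- M. Davis and T. Januszkiewicz. Convex polytopes, Coxeter orbifolds and torus actions. *Duke Math. J.*, 1991.
- F. Draxler, K. Veschgini, M. Salmhofer and F. Hamprecht. Essentially no barriers in neural network energy landscape. ICML, 2018.
- S. Fort and S. Jastrzebski. Large scale structure of neural network loss landscapes. NeurIPS, 2019.
- C. D. Freeman and J. Bruna. Topology and geometry of half-rectified network optimization. ICLR, 2017.
- T. Garipov, P. Izmailov, D. Podoprikhin, D. Vetrov and A. G. Wilson. Loss surfaces, mode connectivity, and fast ensembling of DNNs. NeurIPS, 2018.
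- B. Haeffele and R. Vidal. Global optimality in neural network training. CVPR, 2017.
- S. Kim, A. Mishkin and M. Pilanci. Exploring the loss landscape of regularized neural networks via convex duality. ICLR, 2025.
- R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. NeurIPS, 2019.
- Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.
- Q. Nguyen. A note on connectivity of sublevel sets in deep learning. arXiv:2101.08576, 2021.
- L. Pesenti and A. Vladu. Discrepancy minimization via regularization. SODA, 2023.
- K. Pieper and A. Petrosyan. Nonconvex regularization for sparse neural networks. *Appl. Comput. Harmon. Anal.*, 2022.
- A. Shevchenko and M. Mondelli. Landscape connectivity and dropout stability of SGD solutions for over-parameterized neural networks. ICML, 2020.
- B. Şimşek et al. Geometry of the loss landscape in overparameterized neural networks: symmetries and invariances. ICML, 2021.
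- E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.
- L. Venturi, A. Bandeira and J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*, 2019.
- L. Wang, B. Shen, N. Zhao and Z. Zhang. Is the skip connection provable to reform the neural network loss landscape? IJCAI, 2020. arXiv:2006.05939.
- F. Zhang, S. Kim, E. Zhang, Y. Jiang and M. Pilanci. Optimizer-induced mode connectivity: from AdamW to Muon. arXiv:2605.09991, 2026.
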